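\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{mathrsfs,amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathscr{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathbf{A}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Higher-order asymptotics for the energy of random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy of a graph is the trace norm of its adjacency matrix. Du, Li
and Li found its leading term for the random graph $G_n(p)$ with $p$
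fixed. We expand the expected energy in powers of $d^{-1/2}$, where
$d=np(1-p)$, to any prescribed order $K$, uniformly in all $n$ and $p$
with $d\ge1$. The error is $O(nd^{-K/2}+d^{1/2+\eps}/n)$. The
coefficients are polynomials in $p$, and we compute the first four.
Thus, when $d$ is at least a fixed positive power of $n$, the expected
energy is determined up to an additive error $O(n^{-1/2+\eps})$. We also
consider random multipartite graphs with a fixed number of parts of
linear size and $d\to\infty$. We express the leading constant of their
energy as one explicit integral, and prove that it increases strictly as
the parts are made more equal.
\end{abstract}

\section{Introduction}

Let $G$ be a simple graph on $n$ vertices with adjacency matrix $\A(G)$.
For a real symmetric matrix $\mathbf{M}$ of order $n$ with eigenvalues
$\lambda_1\ge\cdots\ge\lambda_n$, put
$$\En(\mathbf{M})=\sum_{k=1}^n|\lambda_k|.$$
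The number $\En(G)=\En(\A(G))$ is the {\em energy} of $G$. It originates
in the H\"uckel theory of conjugated molecules and was defined for
arbitrary graphs by Gutman \cite{Gut}. Since it can rarely be computed in
closed form, one would like to know its value on a typical graph.
Nikiforov \cite{N}, for $p=1/2$, and Du, Li and Li \cite{DLL}, for every
fixed $p$, proved that almost every random graph $G_n(p)$ satisfies
\begin{equation}\label{old}
\En(G_n(p))=\Big(\frac{8}{3\pi}\sqrt{p(1-p)}+o(1)\Big)n^{3/2}.
\end{equation}
The underlying semicircle law, and hence the leading term, persists for
sparse graphs of diverging mean degree \cite{TVW}. For bounded mean
degree, bounds on the energy are given in \cite{AG}.

The error in (\ref{old}) is too large to detect even the largest
eigenvalue, and recent work on community detection \cite{BPF} adds that
eigenvalue to the semicircle term as an approximation. In this paper we
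shall prove an expansion of the expected energy with arbitrarily many
terms, valid for dense and sparse graphs simultaneously as long as
$np(1-p)\ge1$. For fixed $0<p<1$ it gives, explicitly, all the terms that
do not tend to zero. For example, the average energy of the labelled
graphs of order $n$ is
$$\frac{4}{3\pi}n^{3/2}+\frac n2+\Big(\frac12-\frac{107}{30\pi}\Big)\sqrt n
+O(n^{-1/2+\eps})$$
for every $\eps>0$. We also return to random multipartite graphs with
three or more unequal parts, for which \cite{DLL} gives only lower and
upper bounds.

The paper has two further sections. Section 2 contains the expansion for
the Erd\H{o}s--R\'enyi model, and Section 3 deals with the multipartite
model.

\section{The expected energy of $G_n(p)$}

Recall that $G_n(p)$ has vertex set $\{1,\ldots,n\}$, each pair being an
edge with probability $p$, independently of the others. The probability
$p$ may depend on $n$. A property holds for {\em almost every (a.e.)}
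graph if its probability tends to 1. We write $\A=\A(G_n(p))$ and
$$\sigma^2=p(1-p),\qquad d=n\sigma^2,\qquad h=d^{-1/2},
\qquad\mbox{so that}\qquad 1/n=\sigma^2h^2 .$$

Corrections to the semicircle law have a long history. For Wigner
matrices, Khorunzhy, Khoruzhenko and Pastur \cite{KKP} found the $1/n$
correction to the resolvent by a cumulant expansion. For graphs of large
constant mean degree, the first correction was predicted by Rodgers and
Bray \cite{RB}, and Enriquez and M\'enard \cite{EM} proved it for the
moments. When the mean degree grows like a power of $n$, iterated
cumulant expansions give refined equations for the resolvent; see Lee and
Schnelli \cite{LS}, Huang, Landon and Yau \cite{HLY} and He \cite{He},
and also He and Knowles \cite{HK} for Wigner matrices. We borrow this
method. To apply it to the energy we have to handle the singularity of
$|x|$ at the origin, the nonzero mean of $\A$, and degrees that grow
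arbitrarily slowly. Our main result is the following.

\begin{thm}\label{main}
There are real polynomials $e_0,e_1,e_2,\ldots$ such that, for every
integer $K\ge1$, every $\eps>0$, and all $n,p$ with $d\ge1$,
\begin{equation}\label{expansion}
\E\,\En(G_n(p))=n\sum_{j=0}^{K}e_j(p)\,d^{(1-j)/2}
+O\Big(nd^{-K/2}+\frac{d^{1/2+\eps}}{n}\Big),
\end{equation}
where the implied constant depends only on $K$ and $\eps$. The first four
are
$$e_0=\frac8{3\pi},\quad e_1=p,\quad
e_2=\frac{15p^2-4}{15\pi}+\Big(1-\frac{106}{15\pi}\Big)p(1-p),\quad
e_3=p(1-p)(1-2p).$$
Moreover, $\En(G_n(p))$ differs from its mean by more than $t\sqrt n$
with probability at most $C\exp(-ct^2)$ for all $t>0$, where $C,c>0$ are
absolute constants.
\end{thm}

We shall need two classical tools. We write $\|\cdot\|_q$ for the $L^q$
norm of a random variable.

\begin{lem}[\bf Talagrand \cite{Ta}]\label{tal}
Let $f$ be a convex $\ell$-Lipschitz function on a Euclidean space, and
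let $\mathbf z$ have independent coordinates in $[0,1]$. Then
$\mathbb{P}(|f(\mathbf z)-\E f(\mathbf z)|>t\ell)\le C\exp(-ct^2)$ for
$t>0$, with absolute constants $C,c>0$. In particular, $f(\mathbf z)$ has
variance $O(\ell^2)$.
\end{lem}

The energy is a norm, and is at most $\sqrt n$ times the Frobenius norm.
It is therefore a convex $\sqrt{2n}$-Lipschitz function of the entries
above the diagonal, and the last assertion of Theorem \ref{main} follows.

\begin{lem}[\bf Rosenthal \cite{Ro}]\label{ros}
Let $q\ge8$ and $h\le1$. Let $\xi_j$ be at most $n$ independent centred
random variables with $|\xi_j|\le h$ and $\E\xi_j^2\le1/n$. Then, for
complex numbers $b_j$ and $b_{jk}$,
\begin{align*}
\Big\|\sum_j b_j\xi_j\Big\|_q&\le C_q\Big(\frac1n\sum_j|b_j|^2\Big)^{1/2}
 +C_qh^{3/4}\Big(\frac1n\sum_j|b_j|^q\Big)^{1/q},\\
\Big\|\sum_{j\ne k} b_{jk}\xi_j\xi_k\Big\|_q&\le
 C_q\Big(\frac1{n^2}\sum_{j,k}|b_{jk}|^2\Big)^{1/2}
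 +C_qh^{3/4}\Big(\frac1{n^2}\sum_{j,k}|b_{jk}|^q\Big)^{1/q}.
\end{align*}
\end{lem}

The first line is Rosenthal's inequality, because
$\E|\xi_j|^q\le h^{q-2}/n$. For the second, replace the $\xi_k$ by
independent copies using the decoupling inequality
\cite[Theorem 6.1.1]{Ve}, and apply the first line twice together with
Minkowski's inequality.

The proof of (\ref{expansion}) occupies four parts. We estimate the
entries of the resolvent, expand their joint moments, pass to the energy,
and compute the coefficients. We may assume that $\eps\le1/2$. We may
also assume that $d$, and hence $n\ge4d$, is large, because
$\E\En(\A)\le\E\En(\A-\E\A)+\En(\E\A)\le n\sqrt d+2n$. Until Section 2.4,
implied constants never depend on $n$, $p$ or the spectral parameter
$\eta$.

\subsection{The entries of the resolvent}

For $\eta\in\mathbb{C}\setminus[-2\ii,2\ii]$, let $u=u(\eta)$ be the root
of
$$u(\eta+u)=1$$
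with $|u|<1$. This function is holomorphic and odd, it is positive for
$\eta>0$, and $u(0\pm)=\pm1$. For real $\eta\ne0$, set
$$\HH=h\A,\qquad \R=\R(\eta)=(\eta\I+\ii\HH)^{-1},\qquad
Y_{ab}=R_{ab}-u\delta_{ab},\qquad r(\eta)=\E R_{11}.$$
The matrix $\R$ is symmetric, its norm is at most $1/|\eta|$, and
$\R(-\eta)=-\overline{\R(\eta)}$. For $\eta>0$ the spectral theorem gives
\begin{equation}\label{ward}
\sum_j|R_{aj}|^2=\frac{\re R_{aa}}{\eta},\qquad\mbox{and hence}\qquad
|\partial_\eta R_{ab}|=|(\R^2)_{ab}|\le\frac{|R_{aa}R_{bb}|^{1/2}}{\eta}.
\end{equation}
It follows that $\eta|R_{aa}(\eta)|$ is nondecreasing. Integrating
(\ref{ward}), we get for $M\ge1$
\begin{equation}\label{mono}
|R_{ab}(\eta)|\le|R_{ab}(M\eta)|+M|R_{aa}(M\eta)R_{bb}(M\eta)|^{1/2}.
\end{equation}
Let $\one$ be the all-one vector, $\theta=(n-1)hp$ and
$\x=\HH\one-\theta\one$. By Lemma \ref{ros} the coordinates of $\x$ are
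bounded in every $L^q$, so its length is $O(\sqrt n)$ in every $L^q$.
From $\R(\eta\I+\ii\HH)\one=\one$ we obtain
\begin{equation}\label{ones}
(\eta+\ii\theta)\R\one=\one-\ii\R\x,\qquad
(\eta+\ii\theta)^2\,\one^T\R\one=(\eta+\ii\theta)n-\ii\x^T\one-\x^T\R\x .
\end{equation}

Put
$$\eta_*=\max\{d^{-K},\,d^{\eps}/n\},\qquad \Psi=d^{-\eps/4}.$$
The next lemma is a weak local semicircle law, proved along the lines of
\cite{EKYY,HKM}. It concerns the moments of one entry at a time, so it
does not require $d$ to exceed $\log n$.

\begin{lem}\label{local}
For each fixed $q$ we have $\|Y_{ab}\|_q=O(\Psi)$ when $|\eta|\ge\eta_*$,
and $\|Y_{ab}\|_q=O(h^{3/4})$ when $|\eta|\ge1$.
\end{lem}

\begin{proof}[\bf Proof]
We may take $\eta\ge d^\eps/n$. In this proof, $X\lesssim t$ means that
$\|X\|_q\le C_qt$ for every $q$. Let $\R'$ be the resolvent of the matrix
obtained from $\HH$ by deleting the first row and column, and let
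$\psi=h^{3/4}+(n\eta)^{-1/2}\le2d^{-\eps/2}$. We claim that, for $M\ge1$,
\begin{equation}\label{step}
\mbox{if all entries of $\R$ and $\R'$ are $\lesssim M$, then }
Y_{ab}\lesssim M^3\psi .
\end{equation}
Indeed, (\ref{ward}) and (\ref{ones}), applied to $\R'$ with $n-1$ in
place of $n$, give
\begin{equation}\label{meanpart}
hp(\R'\one)_j\lesssim\frac1n+\Big(\frac{M}{n\eta}\Big)^{1/2}=O(M\psi),\qquad
h^2p^2\,\one^T\R'\one\lesssim h+\frac1n+\frac1{n\eta}=O(\psi).
\end{equation}
Write the first column of $\HH$, without its first entry, as
$\bb=hp\one+\bxi$. The vector $\bxi$ is independent of $\R'$, and
$\E\xi_j^2=1/n$. Both the variables $\xi_j$ and the variables
$(\xi_j^2-1/n)/h$ satisfy the hypotheses of Lemma \ref{ros}. Conditioning
on $\R'$ and using (\ref{ward}) and (\ref{meanpart}), we find that
$$(\R'\bxi)_j,\qquad hp\,\bxi^T\R'\one,\qquad
\bxi^T\R'\bxi-\tfrac1n\tr\R'$$
are all $\lesssim M\psi$. The Schur complement formulas read
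$$1/R_{11}=\eta+\bb^T\R'\bb,\qquad R_{1j}=-\ii R_{11}(\R'\bb)_j\ \ (j\neq1),
\qquad \tr\R-\tr\R'=(\R^2)_{11}/R_{11},$$
and the last quantity has modulus at most $1/\eta$. Thus
$R_{1j}\lesssim M^2\psi$. Moreover, with $s=\frac1n\tr\R$, we have by
symmetry $R_{jj}(\eta+s+Z_j)=1$ for every $j$, where $Z_j\lesssim M\psi$.
Averaging over $j$ gives
$$(s-u)(\eta+s+u)=-\frac1n\sum_jR_{jj}Z_j\lesssim M^2\psi.$$
Since $\re(\eta+s+u)\ge1/u\ge1$, we get $s-u\lesssim M^2\psi$. Finally
$Y_{11}=uR_{11}(u-s-Z_1)\lesssim M^3\psi$, which proves (\ref{step}).

For $\eta\ge1$ we can take $M=1$, and the second assertion follows. We
now show by induction on $k\ge0$ that $Y_{ab}\lesssim\Psi$ for
$\eta\ge\max\{d^{-k\eps/24},d^\eps/n\}$. The case $k=0$ has just been
done. Let $\eta$ be in the $k$th range and take $M=d^{\eps/12}$. Then
$M\eta$ exceeds the lower end of the $(k-1)$st range by a factor of at
least $d^{\eps/24}$. So, for large $d$, the induction hypothesis applies
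at $M\eta$ both to $G_n(p)$ and to $G_{n-1}(p)$, whose normalizations
differ by a factor $1+O(1/n)$. Hence the entries of $\R(M\eta)$ and
$\R'(M\eta)$ are $\lesssim1$. By (\ref{mono}) and (\ref{step}),
$Y_{ab}(\eta)\lesssim M^3\psi\le2\Psi$. The lemma follows on taking
$k\ge24K/\eps$.
\end{proof}

\subsection{The expansion of the resolvent}

Let $\mathcal R$ be the ring $\mathbb{Q}[p,u,u^{-1},(1+u^2)^{-1}]$. It
contains $\eta=u^{-1}-u$. Each of its elements is $O((1+|\eta|)^B)$ for
some $B$, both for real $\eta\neq0$ and for complex $\eta$ with
$|\eta|\ge3$.

\begin{lem}\label{series}
There are $c_0,c_1,\ldots\in\mathcal R$, independent of $K$ and $\eps$,
with the following property. For every $J$ there is $B\ge0$ such that,
for all real $\eta$ with $|\eta|\ge\eta_*$,
$$r(\eta)=\sum_{j<J}c_j\,(\ii h)^j+O\big((1+|\eta|)^Bh^J\big).$$
\end{lem}

\begin{proof}[\bf Proof]
We first derive an identity between moments. The cumulants of a Bernoulli
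variable $z$ with mean $p$ satisfy $\kappa_1=p$ and
$\kappa_{k+1}=\sigma^2\partial_p\kappa_k$. So $\kappa_{k+1}=\sigma^2g_k$
for $k\ge1$, where $g_k\in\mathbb{Z}[p]$, $g_1=1$, $g_2=1-2p$ and
$g_3=1-6\sigma^2$. For smooth $f$,
\begin{equation}\label{cum}
\E[zf(z)]=p\,\E f(z)+\sigma^2\sum_{k=1}^L\frac{g_k}{k!}\E f^{(k)}(z)
+O\Big(\sigma^2\sup_{[0,1]}|f^{(L+1)}|\Big).
\end{equation}
For polynomials of degree at most $L$ this is the exact relation between
moments and cumulants. For general $f$, subtract the Taylor polynomial at
0 and use $\E[(z-p)f(z)]=\sigma^2(f(1)-f(0))$.

Let $F$ be a fixed monomial in the variables $Y_{kl}$, let $a,b$ be
indices, and let $V$ consist of $a$, $b$ and the indices occurring in
$F$. Differentiation with respect to the entry $A_{aj}=A_{ja}$ acts on
polynomials in the entries of $\R$ as $-\ii hD_{aj}$, where $D_{aj}$ is
the derivation defined by
$$D_{aj}R_{kl}=R_{ka}R_{jl}+R_{kj}R_{al}.$$
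Multiply the equation
$\eta R_{ab}+\ii h\sum_{j\ne a}A_{aj}R_{jb}=\delta_{ab}$ by $F$, take
expectations, and apply (\ref{cum}) to each $A_{aj}$. With
$S_b=\sum_{j=1}^nR_{jb}$, this gives
\begin{multline}\label{basic}
\E\big[((\eta-\ii hp)R_{ab}-\delta_{ab})F\big]+\ii hp\,\E[S_bF]\\
+\sum_{k=1}^L\frac{g_k(-\ii h)^{k-1}}{k!}\cdot
\frac1n\sum_{j\ne a}\E\big[D_{aj}^k(R_{jb}F)\big]=O(h^L).
\end{multline}
To justify the error term, we need the supremum of
$|D_{aj}^{L+1}(R_{jb}F)|$ over $A_{aj}\in[0,1]$ to have bounded
expectation. This expression is a polynomial in the entries of the block
$\mathbf Q$ of $\R$ indexed by $V\cup\{j\}$. Adding $t\in[-1,1]$ to
$A_{aj}$ replaces $\mathbf Q$ by
$(\I+\ii ht\mathbf Q\mathbf E)^{-1}\mathbf Q$, where $\mathbf E$ is the
adjacency matrix of the edge $aj$. If $\mathbf Q$ has norm at most 2 and
$h\le1/4$, the new block has norm at most 4. By Lemma \ref{local}, the
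norm of $\mathbf Q$ exceeds 2 with probability $O(\Psi^q)$ for every $q$,
and on that event we use the deterministic bound $1/|\eta|\le d^K$. This
proves (\ref{basic}).

For a multigraph $\Gamma$, with loops allowed and without isolated
vertices, put
$$y_\Gamma=\E\prod_{kl\in E(\Gamma)}Y_{kl},$$
the vertices being labelled by distinct indices. By symmetry the
labelling does not matter, and $y_\emptyset=1$. Let $\mathcal X_L$ be the
set of functions of $(n,p,\eta)$ which, for $|\eta|\ge\eta_*$, agree with
an element of $\mathcal R[\ii h]$ up to $O((1+|\eta|)^B\Psi^L)$ for some
$B$. This is a module over $\mathcal R[\ii h]$, and
$\ii h\mathcal X_{L-1}\subseteq\mathcal X_L$ because $h\le\Psi$. We shall
prove that $y_\Gamma\in\mathcal X_L$ for all $\Gamma$ and $L$.

We use induction on $L$, the case $L=0$ being clear from
Lemma \ref{local}. For given $L$, that lemma and H\"older's inequality
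settle all $\Gamma$ with at least $L$ edges. For the others we use
downward induction on the number of edges and, when this is fixed, on the
number of vertices, which is at most twice the number of edges. Write
$\equiv$ for congruence modulo $\mathcal X_L$.

Let $\Gamma$ be nonempty. Mark a half-edge, say the end at $a$ of an edge
$ab$, so that $y_\Gamma=\E[Y_{ab}F]$. Put $U=\ii hp\,\E[S_bF]$. In
(\ref{basic}) all $j\notin V$ contribute equally, and
$1/n=-\sigma^2(\ii h)^2$. Thus, after the substitution
$R_{kl}=Y_{kl}+u\delta_{kl}$, everything on the left except $U$ is a
finite $\mathcal R[\ii h]$-linear combination of moments $y_{\Gamma'}$.
In particular $U\in\mathcal X_{L-1}$. Every term of this combination that
carries a factor $\ii h$ is $\equiv0$, and so is every term with more
edges than $\Gamma$. Consequently only $k=1$ and $j\notin V$ matter in
the last sum of (\ref{basic}). For such $j$,
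\begin{align*}
D_{aj}(R_{jb}F)&=\big(uR_{ab}+u\delta_{ab}Y_{jj}+Y_{jj}Y_{ab}+Y_{ja}Y_{jb}\big)F
 +Y_{jb}D_{aj}F,\\
D_{aj}Y_{kl}&=u(\delta_{ka}Y_{jl}+\delta_{al}Y_{kj})
 +Y_{ka}Y_{jl}+Y_{kj}Y_{al}\qquad(k,l\in V).
\end{align*}
Since $(\eta+u)R_{ab}-\delta_{ab}=Y_{ab}/u$, we arrive at
\begin{equation}\label{rec}
u^{-1}y_\Gamma+u\sum_\omega y_{\Gamma_\omega}+U\equiv0 .
\end{equation}
Here $\omega$ runs over the unmarked half-edges at $a$, and
$\Gamma_\omega$ is obtained by moving $\omega$ and the marked half-edge
to one new vertex. Isolated vertices are discarded.

It remains to remove $U$, which comes from the mean of $\A$. Let
$\Gamma^\circ$ be obtained by moving only the marked half-edge to a new
vertex. All but boundedly many of the $n$ terms of $\E[S_bF]$ equal
$y_{\Gamma^\circ}$, so
$$y_{\Gamma^\circ}\equiv\frac1n\E[S_bF]=-(1-p)\,\ii h\,U\equiv0 .$$
Now apply (\ref{rec}) to $\Gamma^\circ$. The term $U$ is the same and the
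sum over $\omega$ is empty, so $U\equiv0$. Hence
$$y_\Gamma+u^2\sum_\omega y_{\Gamma_\omega}\equiv0.$$
If $a$ has degree 1, the sum is empty. If $a$ has degree 2, the only
$\Gamma_\omega$ is isomorphic to $\Gamma$, and we divide by $1+u^2$. If
$a$ has degree at least 3, every $\Gamma_\omega$ has as many edges as
$\Gamma$ and one more vertex. In each case $y_\Gamma\equiv0$, and the
induction is complete.

Take $\Gamma$ to be one loop, choose $L$ with $\Psi^L\le h^J$, and absorb
the powers $h^j$ with $j\ge J$ into the error. This gives the required
expansion. Its coefficients do not depend on $J$, $K$ or $\eps$, as one
sees by fixing $p$ and $\eta$ and letting $n\to\infty$.
\end{proof}

\subsection{From the resolvent to the energy}

Let $\lambda_1\ge\cdots\ge\lambda_n$ now be the eigenvalues of $\HH$, and
put $x_-=\max\{-x,0\}$. As $\tr\HH=0$,
\begin{equation}\label{neg}
\En(\A)=2\sqrt d\,\sum_{k\ge2}(\lambda_k)_- .
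\end{equation}
For every fixed even $q$ we have
\begin{equation}\label{moments}
\E\sum_{k\ge2}\lambda_k^q=O(n).
\end{equation}
Indeed, in the expansion of $\E\tr(\HH-\E\HH)^q$ only closed walks that
use each of their edges at least twice contribute. Such a walk with $l$
distinct edges has at most $l+1$ vertices and contributes at most
$n^{-l}$ in modulus. So this expectation is $O(n)$, and the same holds
for $\HH-\E\HH-hp\I=\HH-hp\one\one^T$. Interlacing gives (\ref{moments}).

The error in Lemma \ref{series} grows with $\eta$, so we shall use a
holomorphic cutoff. Apply the lemma with $J=K+3$, and enlarge $B$ so that
it also bounds the growth of $c_0,\ldots,c_{J-1}$. Let $T=d^{1/(B+4)}$,
fix an odd integer $N\ge(K+1)(B+4)$, and define
$$\chi(\zeta)=\Big(1-\Big(\frac{\zeta}{\zeta-T}\Big)^N\Big)^N
\qquad(\re\zeta\le0).$$
In this half-plane $|\zeta-T|\ge\max\{|\zeta|,T\}$, whence
\begin{equation}\label{chi}
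\chi(\zeta)=O\big((1+|\zeta|/T)^{-N}\big),\qquad
\chi(\zeta)=1+O\big((|\zeta|/T)^N\big).
\end{equation}
Let $\phi(x)=-x\chi(x)$ for $x<0$ and $\phi(x)=0$ for $x\ge0$. By
(\ref{moments}) and (\ref{chi}),
\begin{equation}\label{cut}
\E\sum_{k\ge2}|\phi(\pm\lambda_k)-(\pm\lambda_k)_-|=O(nT^{-N})=O(nh^{K+1}).
\end{equation}
Closing the contour in the upper half-plane, we see that for real $x$
$$\phi(x)=-\frac1{2\pi}\int_{\mathbb R}
\frac{\eta\chi(\ii\eta)}{\eta+\ii x}\dd\eta,
\qquad\mbox{and so}\qquad
\frac2n\E\tr\phi(\HH)=-\frac1\pi\int_{\mathbb R}
\eta\chi(\ii\eta)r(\eta)\dd\eta .$$
We replace $r$ by $\sum_{j<J}c_j(\ii h)^j$ in the last integral. On
$|\eta|\ge\eta_*$ this costs $O(T^{B+2}h^J)=O(h^{K+1})$. On
$|\eta|\le\eta_*$ the $c_j$ are bounded, and
$|\eta r(\eta)|\le\eta_*\E|R_{11}(\eta_*)|=O(\eta_*)$ by monotonicity and
Lemma \ref{local}. So this range costs
$O(\eta_*^2)=O(h^{K+1}+d^{2\eps}/n^2)$.

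In $\int_{\mathbb R}\eta\chi(\ii\eta)c_j\dd\eta$, Cauchy's theorem allows
us to replace the two rays $|\eta|\ge3$ by the upper half-circle from $3$
to $-3$. The contour now runs from $0+$ to $3$, along the half-circle,
and from $-3$ to $0-$. On it $c_j$ is bounded and
$\chi(\ii\eta)=1+O(T^{-N})$. In the variable $u$ it is a path from $1$ to
$-1$ through the unit disc, passing below the origin, and
$\eta\dd\eta=-u^{-3}(1-u^4)\dd u$. We therefore define
\begin{equation}\label{coef}
e_j(p)=\re\Big(\frac{\ii^j}{\pi}\int_1^{-1}\frac{1-u^4}{u^3}\,c_j\dd u\Big),
\end{equation}
the integral being taken along this path. This is a polynomial in $p$.

Replacing $\HH$ by $-\HH$ conjugates $r(\eta)$ for real $\eta$. As the
$c_j$ are real there, it replaces $(\ii h)^j$ by $(-\ii h)^j$. We have
thus proved, for both signs,
\begin{equation}\label{both}
\frac2n\E\tr\phi(\pm\HH)=\sum_{j=0}^K(\pm1)^je_j(p)h^j
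+O\big(h^{K+1}+d^{2\eps}/n^2\big).
\end{equation}
Take the upper sign, multiply by $n\sqrt d$, and use (\ref{neg}) and
(\ref{cut}). Since $\eps$ is arbitrary, (\ref{expansion}) follows.

\subsection{The first four coefficients}

Since the $c_j$ are rational functions, it suffices to identify them for
fixed $p\in(0,1)$ and fixed $\eta\ge1$, as $n\to\infty$. Write $\approx$
for equality up to $o(h^2)=o(1/n)$. We use (\ref{basic}) with $a=b=1$,
$F=1$ and $L=3$. If $\alpha=R_{12}$, $\beta=R_{11}R_{22}$ and $D=D_{12}$,
then
$$D\alpha=\beta+\alpha^2,\qquad D^2\alpha=6\alpha\beta+2\alpha^3,\qquad
D^3\alpha=6\beta^2+36\alpha^2\beta+6\alpha^4 .$$
The expectations that we need are as follows.
\begin{itemize}
\item By (\ref{ones}),
$\ii hp\,\E S_1=\frac{\ii\theta}{n(n-1)}\E\,\one^T\R\one\approx1/n$.

\item Since $|\one^T\R\one|\le n$, we have $\E\alpha=O(1/n)$. By
Lemma \ref{local}, it follows that $h\,\E D^2\alpha\approx0$. That lemma
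also gives $\E D^3\alpha\to6u^4$.

\item The function $r$ extends holomorphically to $\re\eta>0$, where
$|r|\le1/\re\eta$. By Vitali's theorem, $r'\to u'=-u^2/(1+u^2)$. Hence
$(n-1)\E\alpha^2=-r'-\E R_{11}^2\to-u^4/(1+u^2)$.

\item The variance of $\tr\R$ is bounded, by the argument of \cite{GZ}.
Namely, $(\eta+\ii x)^{-1}$ is a linear combination of convex Lipschitz
functions $f(x)$, and Lemma \ref{tal} applies to $\tr f(\HH)$ with
$\ell=O(h\sqrt n)=O(1)$. Since
$\E(\tr\R-nr)^2=n\E(R_{11}-r)^2+n(n-1)(\E\beta-r^2)$, we get
$\E\beta\approx r^2$.
\end{itemize}
Thus (\ref{basic}) becomes
$$(\eta-\ii hp)r+r^2-1\approx-h^2W,\qquad
W=\sigma^2\Big(1-u^2-\frac{u^4}{1+u^2}\Big)-(1-6\sigma^2)u^4 .$$
Subtracting the equation satisfied by $u(\eta-\ii hp)$, we obtain
$r\approx u(\eta-\ii hp)-h^2uW/(1+u^2)$. Taylor's formula now gives
$$c_0=u,\qquad c_1=\frac{pu^2}{1+u^2},\qquad
c_2=\frac{p^2u^3}{(1+u^2)^3}+\frac{uW}{1+u^2}.$$
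Inserting these in (\ref{coef}), with all paths passing below the origin,
we find
$$e_0=\frac1\pi\int_1^{-1}(u^{-2}-u^2)\dd u=\frac8{3\pi},\qquad
e_1=\frac{\ii p}\pi\int_1^{-1}(u^{-1}-u)\dd u=p,$$
and
\begin{align*}
e_2&=\frac1\pi\int_{-1}^1(1-u^2)\Big[\frac{p^2}{(1+u^2)^2}
+\sigma^2\Big(\frac1{u^2}-2+\frac1{1+u^2}\Big)-(1-6\sigma^2)u^2\Big]\dd u\\
&=\frac1\pi\Big[p^2+\sigma^2\Big(-4-\frac83+\pi-2\Big)
-\frac4{15}(1-6\sigma^2)\Big],
\end{align*}
which is the stated value.

For $e_3$ we use both signs in (\ref{both}), with $K=3$ and $\eps=1/8$.
The largest eigenvalue of $\A$ is at least the average degree, so
$\lambda_1\ge\sqrt d/2$ outside an event of exponentially small
probability. As $T\le d^{1/4}$ and $N\ge5$, (\ref{chi}) gives
$\sqrt d\,\E\phi(-\lambda_1)\to0$. Since
$\sum_{k\ge2}((\lambda_k)_--(-\lambda_k)_-)=\lambda_1$, we deduce from
(\ref{cut}) and (\ref{both}) that
$$\E\lambda_1(\A)=\sqrt d\;\E\big[\tr\phi(\HH)-\tr\phi(-\HH)\big]+o(1)
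=np+\frac{e_3(p)}{\sigma^2}+o(1).$$
F\"uredi and Koml\'os \cite{FK} proved that, for fixed $p$,
$\lambda_1(\A)-np$ converges in law to a normal variable of mean $1-2p$.
Its variance is bounded by Lemma \ref{tal}, so its mean converges too.
Therefore $e_3=\sigma^2(1-2p)$, and Theorem \ref{main} is proved.
\hfill$\square$\medskip

\noindent{\bf Remark 2.1.} For fixed $0<p<1$, the case $K=3$ sharpens
(\ref{old}) to
$$\E\,\En(G_n(p))=\frac{8\sigma}{3\pi}n^{3/2}+pn+\frac{e_2(p)}{\sigma}\sqrt n
+1-2p+O(n^{-1/2+\eps}).$$
If $d\ge n^{\gamma}$ for a fixed $\gamma>0$, the choice $K\ge3/\gamma$
gives the same accuracy $O(n^{-1/2+\eps})$. In general, (\ref{expansion})
holds for the energy of a.e. graph with an additional error
$\omega_n\sqrt n$, where $\omega_n\to\infty$ arbitrarily slowly. For
instance, if $c\ge2$ is fixed, then a.e. graph $G_n(c/n)$ satisfies
$$\frac{\En(G_n(c/n))}{n}=\frac{8}{3\pi}\sqrt c-\frac{4}{15\pi\sqrt c}
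+O(c^{-3/2}),$$
with an absolute implied constant.\medskip

\noindent{\bf Remark 2.2.} Each further coefficient can be found by a
finite computation from the proof of Lemma \ref{series} and (\ref{coef}).
We do not claim that the series converges. Nor do we know whether the
error $d^{1/2+\eps}/n$ can be reduced; up to the factor $d^\eps$, it is
the mean spacing of the eigenvalues of $\A$.

\section{The energy of random multipartite graphs with unequal parts}

Fix $m\ge2$ and positive numbers $\nu=(\nu_1,\ldots,\nu_m)$ with sum 1.
Split the vertex set into parts $V_1,\ldots,V_m$ with $|V_k|/n\to\nu_k$.
The random graph $G_{n;\nu}(p)$ is obtained by joining vertices in
different parts independently with probability $p$. We assume that
$d=np(1-p)\to\infty$.

For fixed $p$, Du, Li and Li \cite{DLL} determined the leading term of
the energy when $m=2$ or the $\nu_k$ are equal. For the remaining cases
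they showed that its ratio to $\frac8{3\pi}n\sqrt d$ lies asymptotically
between $1-\sum_k\nu_k^{3/2}$ and $1+\sum_k\nu_k^{3/2}$. The limiting
spectral distribution is known in an implicit form, which for Gaussian
entries goes back to Girko and to Shlyakhtenko \cite{Sh}. We use the
following special case of a theorem of Zhu; for the uniqueness see also
\cite{HRS}.

\begin{lem}[\bf Zhu \cite{Zhu}]\label{qve}
Let $\mathbf X$ be a real symmetric random matrix whose entries above the
diagonal are independent, centred and uniformly $o(1)$. Suppose that the
entries vanish within the parts and have variance $1/n$ between them.
Then the empirical spectral distribution of $\mathbf X$ converges weakly
in probability to a probability measure $\mu$. For $t>0$ we have
$\int(t+\ii x)^{-1}\dd\mu(x)=\sum_kx_k$, where $(x_k)$ is the only
solution with positive real parts of
\begin{equation}\label{system}
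x_k\Big(t+\sum_{l\ne k}x_l\Big)=\nu_k,\qquad k=1,\ldots,m.
\end{equation}
\end{lem}

Let $\A$ now be the adjacency matrix of $G_{n;\nu}(p)$, and apply the
lemma to $\mathbf X=h(\A-\E\A)$. Since $\E\tr\mathbf X^2\le n$, the first
absolute moment of the spectral distribution also converges in
probability. The matrix $\E\A$ is a difference of two positive
semidefinite matrices of trace $np$, so its energy is at most $2n$. Using
$|x|=\frac2\pi\int_0^\infty\frac{x^2}{x^2+t^2}\dd t$, we see that
$\En(\A)/(n\sqrt d)$ converges in probability to
\begin{equation}\label{Lambda}
\Lambda(\nu)=\int|x|\dd\mu(x)
=\frac2\pi\int_0^\infty\Big(1-t\sum_kx_k\Big)\dd t .
\end{equation}

To study $\Lambda$ we use a functional of Ajanki, Erd\H{o}s and
Kr\"uger \cite{AEK}. In our setting it is
$$J_t(x)=\sum_k\Big(tx_k-\nu_k-\nu_k\log\frac{tx_k}{\nu_k}\Big)
+\sum_{k<l}x_kx_l\qquad(x_k>0).$$
In the variables $\log x_k$ it is nonnegative and coercive, and its
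Hessian is positive definite. So it has a unique critical point, which is
its minimizer and depends smoothly on $(t,\nu)$. The equations for this
point are (\ref{system}); in particular, the solution in Lemma \ref{qve}
is positive. Let $\ell(t,\nu)=\min J_t$. Then
$\partial_t\ell=\sum_kx_k-1/t\le0$ and
$0\le\ell\le J_t(\nu/t)\le t^{-2}$. By Tonelli's theorem,
\begin{equation}\label{var}
\Lambda(\nu)=\frac2\pi\int_0^\infty\ell(t,\nu)\dd t .
\end{equation}
Put $w=t+\sum_kx_k$. From (\ref{system}) we get, for $k\neq l$,
\begin{equation}\label{order}
\frac{\partial\ell}{\partial\nu_k}=\log\frac{w-x_k}{t},\qquad
\nu_k-\nu_l=(x_k-x_l)(w-x_k-x_l).
\end{equation}
The last factor is positive. So $\nu_k>\nu_l$ implies $x_k>x_l$, and
hence $\partial\ell/\partial\nu_k<\partial\ell/\partial\nu_l$. By
(\ref{var}), moving weight from a larger part to a smaller one, without
reversing their order, strictly increases $\Lambda$. In other words,
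$\Lambda$ is strictly Schur-concave.

This yields a lower bound. If some weights tend to zero, so do the
corresponding $x_k\le\nu_k/t$, and by uniqueness the other coordinates
tend to the solution of the smaller system. The integrand in
(\ref{Lambda}) lies between 0 and $\min\{1,t^{-2}\}$, so $\Lambda$
extends continuously to zero weights, which may then be omitted. For $s$
equal weights, (\ref{system}) describes the semicircle law of variance
$1-1/s$. If all $\nu_k\le1/s$, then $\nu$ is majorized by
$(1/s,\ldots,1/s,0,\ldots,0)$, and therefore
$\Lambda(\nu)\ge\frac8{3\pi}\sqrt{1-1/s}$.

For an upper bound, write $x_k=\nu_kv_k$ and use
$v_kv_l\le(v_k^2+v_l^2)/2$. This gives
$$J_t(x)\le\sum_k\nu_k\Big(tv_k-1-\log(tv_k)+\tfrac12(1-\nu_k)v_k^2\Big).$$
The $k$th bracket is least when $v_k(t+(1-\nu_k)v_k)=1$, which is the
equation of the semicircle law of variance $1-\nu_k$. By the computation
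leading to (\ref{var}), $2/\pi$ times the integral of its minimum is
$\frac8{3\pi}\sqrt{1-\nu_k}$.

Finally, we solve (\ref{system}) parametrically. Let $\nu_1$ be the
largest weight and put $y=w-x_1=\nu_1/x_1$. For $k\ge2$, (\ref{order})
gives $x_k\le x_1$, so $2x_k<w$ and $x_k$ is the smaller root of
$x(w-x)=\nu_k$. Consequently $w=w(y)$ and $t=\tau(y)$, where
\begin{equation}\label{param}
w(y)=y+\frac{\nu_1}{y},\qquad
\tau(y)=y-\frac12\sum_{k\ge2}\Big(w(y)-\sqrt{w(y)^2-4\nu_k}\Big).
\end{equation}
The map $t\mapsto y$ is thus smooth and injective, and it is increasing
because $y\ge t$. Conversely, every $y>0$ with $\tau(y)>0$ produces a
positive solution of (\ref{system}) at $t=\tau(y)$. Changing the variable
in (\ref{Lambda}), we obtain the following theorem.

\begin{thm}\label{multi}
Let $m\ge2$ and $\nu_1\ge\cdots\ge\nu_m>0$ be fixed, and let
$d=np(1-p)\to\infty$. Then a.e. graph $G_{n;\nu}(p)$ has energy
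$(\Lambda(\nu)+o(1))\,n\sqrt d$, where, in the notation of (\ref{param}),
$$\Lambda(\nu)=\frac2\pi\int_{\{y>0:\ \tau(y)>0\}}
\big(1-\tau(y)w(y)+\tau(y)^2\big)\,\tau'(y)\dd y .$$
The function $\Lambda$ is strictly Schur-concave. In particular, for
given $m$ it is largest exactly when the weights are equal. If $s\ge2$ is
an integer and $\nu_1\le1/s$, then
$$\sqrt{1-\frac1s}\ \le\ \frac{3\pi}{8}\Lambda(\nu)\ \le\
\sum_{k=1}^m\nu_k\sqrt{1-\nu_k},$$
and the upper bound holds for every $\nu$. Both bounds are attained by
$s$ equal weights.
\end{thm}

\noindent{\bf Remark 3.1.} The extremal statement is a random counterpart
of a theorem of Stevanovi\'c, Gutman and Rehman \cite{SGR}, according to
which the Tur\'an graph has the largest energy among complete $m$-partite
graphs of given order.\medskip

We close by comparing the intervals for $\frac{3\pi}8\Lambda(\nu)$ given
by \cite{DLL} and by Theorem \ref{multi}. The endpoints are rounded
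outwards.

\begin{center}
\begin{tabular}{|c|c|c|}\hline
$\nu$ & bounds of \cite{DLL} & bounds of Theorem \ref{multi}\\\hline
$(1/2,1/4,1/4)$ & $[0.396,\ 1.604]$ & $[0.707,\ 0.787]$\\\hline
$(1/3,1/3,1/6,1/6)$ & $[0.479,\ 1.521]$ & $[0.816,\ 0.849]$\\\hline
$(1/4,1/4,1/4,1/8,1/8)$ & $[0.536,\ 1.464]$ & $[0.866,\ 0.884]$\\\hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}\small

\bibitem{AEK} O. Ajanki, L. Erd\H{o}s, T. Kr\"uger, Quadratic vector
equations on complex upper half-plane, {\em Mem. Amer. Math. Soc.} 261
(2019); arXiv:1506.05095.

\bibitem{AG} O. Arizmendi, S. Gurrola-Viramontes, Bound for the energy of
graphs in terms of degrees and leaves, arXiv:2502.01065.

\bibitem{BPF} L. B\"ottcher, M.A. Porter, S. Fortunato, Graph energy as a
measure of community detectability in networks, arXiv:2601.05065.

\bibitem{DLL} W. Du, X. Li, Y. Li, The energy of random graphs,
{\em Linear Algebra Appl.} 435 (2011); arXiv:0909.4923.

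\bibitem{EM} N. Enriquez, L. M\'enard, Spectra of large diluted but bushy
random graphs, {\em Random Structures Algorithms} 49 (2016);
arXiv:1310.8216.

\bibitem{EKYY} L. Erd\H{o}s, A. Knowles, H.-T. Yau, J. Yin, Spectral
statistics of Erd\H{o}s--R\'enyi graphs I: Local semicircle law,
{\em Ann. Probab.} 41 (2013).

\bibitem{FK} Z. F\"uredi, J. Koml\'os, The eigenvalues of random
symmetric matrices, {\em Combinatorica} 1 (1981).

\bibitem{GZ} A. Guionnet, O. Zeitouni, Concentration of the spectral
measure for large matrices, {\em Electron. Commun. Probab.} 5 (2000).

\bibitem{Gut} I. Gutman, The energy of a graph, {\em Ber. Math.-Statist.
Sekt. Forsch. Graz} 103 (1978).

\bibitem{He} Y. He, Bulk eigenvalue fluctuations of sparse random
matrices, {\em Ann. Appl. Probab.} 30 (2020); arXiv:1904.07140.

\bibitem{HK} Y. He, A. Knowles, Mesoscopic eigenvalue density
correlations of Wigner matrices, {\em Probab. Theory Related Fields} 177
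(2020).

\bibitem{HKM} Y. He, A. Knowles, M. Marcozzi, Local law and complete
eigenvector delocalization for supercritical Erd\H{o}s--R\'enyi graphs,
{\em Ann. Probab.} 47 (2019).

\bibitem{HRS} J.W. Helton, R. Rashidi Far, R. Speicher, Operator-valued
semicircular elements: solving a quadratic matrix equation with
positivity constraints, {\em Int. Math. Res. Not.} (2007).

\bibitem{HLY} J. Huang, B. Landon, H.-T. Yau, Transition from
Tracy--Widom to Gaussian fluctuations of extremal eigenvalues of sparse
Erd\H{o}s--R\'enyi graphs, {\em Ann. Probab.} 48 (2020).

\bibitem{KKP} A. Khorunzhy, B. Khoruzhenko, L. Pastur, Asymptotic
properties of large random matrices with independent entries,
{\em J. Math. Phys.} 37 (1996).

\bibitem{LS} J.O. Lee, K. Schnelli, Local law and Tracy--Widom limit for
sparse random matrices, {\em Probab. Theory Related Fields} 171 (2018).

\bibitem{N} V. Nikiforov, The energy of graphs and matrices,
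{\em J. Math. Anal. Appl.} 326 (2007).

\bibitem{RB} G.J. Rodgers, A.J. Bray, Density of states of a sparse
random matrix, {\em Phys. Rev. B} 37 (1988).

\bibitem{Ro} H.P. Rosenthal, On the subspaces of $L^p$ $(p>2)$ spanned by
sequences of independent random variables, {\em Israel J. Math.} 8
(1970).

\bibitem{Sh} D. Shlyakhtenko, Random Gaussian band matrices and freeness
with amalgamation, {\em Int. Math. Res. Not.} (1996).

\bibitem{SGR} D. Stevanovi\'c, I. Gutman, M.U. Rehman, On spectral radius
and energy of complete multipartite graphs, {\em Ars Math. Contemp.} 9
(2015).

\bibitem{Ta} M. Talagrand, A new look at independence, {\em Ann. Probab.}
24 (1996).

\bibitem{TVW} L. Tran, V. Vu, K. Wang, Sparse random graphs: eigenvalues
and eigenvectors, {\em Random Structures Algorithms} 42 (2013).

\bibitem{Ve} R. Vershynin, {\em High-Dimensional Probability}, Cambridge
University Press, 2018.

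\bibitem{Zhu} Y. Zhu, A graphon approach to limiting spectral
distributions of Wigner-type matrices, {\em Random Structures Algorithms}
56 (2020).

\end{thebibliography}

\end{document}
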